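\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}
\title{A Case-Crossover Design that Recovers the Trial Estimand\\ under Arbitrary Effect Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A case-crossover study compares each case's treatment at the time of the outcome with the same subject's treatment at earlier control times. When effects vary between subjects, the usual Mantel-Haenszel estimator need not converge to the relative risk that a randomized trial would report. Here, we show that a different choice of control times repairs this. Step back from the outcome until the subject was last in the same treatment state, and weight the case by the number of steps. If treatment is stationary given the unobserved baseline confounders and both states recur, the weighted ratio of treated to untreated cases converges to the trial relative risk, up to the usual rare outcome error. Effect heterogeneity and serial dependence of treatment are unrestricted, and under the null the design uses two control times per case on average. Waiting instead for a pattern of treatments to recur accommodates delayed effects and short-lived common causes of the outcome. We prove that no less information will do: a lookback rule identifies the trial relative risk if and only if it reveals this weight. We also derive sharp bounds for fixed lookback windows and show that the estimator is efficient when treatment is Markov.
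\end{abstract}

\section{Introduction}

The case-crossover design (Maclure, 1991) estimates the effect of a transient treatment on an acute outcome from cases alone, and it can do so despite unobserved baseline confounding. Mittleman et al.\ (1993) used it to study heavy exertion as a trigger of myocardial infarction (MI). Their estimated relative risk was 5.9 overall, but it was 107 in subjects who rarely exercised and 2.4 in subjects who exercised often. With variation of this size, it matters which average the overall figure represents.

Shahn, Hern\'an and Robins (2023), henceforth SHR, gave the design a counterfactual foundation. They took as its natural estimand the relative risk $\rho$ in a trial that randomizes treatment at a single time, and gave conditions, including a constant effect, under which the Mantel-Haenszel estimator approximates $\rho$. They also examined what happens when effects differ. With treatments independent over time, subjects treated with probability $p$ receive an extra weight $p(1-p)$ that they would not receive in the trial. The resulting bias can exceed the confounding bias of a crude cohort analysis. SHR suggested stratification and quantitative bias analysis.

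We ask whether this bias belongs to case-only data or only to the customary choice of control times. It belongs to the control times. Suppose that a patient has an MI while exercising and last exercised $J$ days earlier. The days since the previous session, including the day of the MI, form a block of length $J$ that contains one treated day. Such blocks partition the patient's time. Counting the MI $J$ times therefore converts a count of events on treated days into a count of the events that would occur if every day were treated. Untreated cases are handled in the same way, using the time since they were last untreated.

The identity behind this argument is Kac's (1947) formula for mean recurrence times. For independent trials it reduces to the unbiased estimation of $1/p$ by inverse sampling (Haldane, 1945), a device that Neu and Bart\'ok (2013) used to build importance weights in online learning. We are not aware of its use for choosing control times. Work on serially dependent treatment in case-crossover studies has concentrated on a common effect (Vines and Farrington, 2001; Kubota et al., 2021), and work on heterogeneous effects has concentrated on measured modifiers (Englert, Ebelt and Chang, 2023).

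The closest results concern panel data. Chernozhukov et al.\ (2013) identify average effects among subjects whose treatment changes and bound population effects, using repeated outcomes with time homogeneous disturbances. Blackwell and Yamauchi (2021) estimate subject-specific propensity scores and obtain consistent weighted estimators. They require independent treatments or a parametric treatment model, and a number of periods that grows with the sample size. Our design needs no repeated outcomes, treatment model or mixing condition, and its lookback does not grow with the sample.

In Section 2, we describe the cohort and the design. In Section 3, we recall the trial estimand. In Section 4, we state assumptions and derive the limit of the estimator. In Section 5, we characterize the lookback rules that identify $\rho$, find sharp bounds when the window is fixed, and study precision. Section 6 concludes, and the proofs are in the appendices. For practitioners, the message is that unmeasured effect heterogeneity can be handled at the design stage, provided that treatment habits are stable and that some cases can be traced a long way back.

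\section{Data Generating Process}

\subsection{Notation}

Independent and identically distributed subjects are followed at times $k=1,\ldots,T$. Let $A_k\in\{0,1\}$ be treatment at time $k$. Let $Y_k$ indicate that the outcome has occurred by the end of time $k$, with $Y_0=0$, and let $K$ be the time of the outcome. The history $\bar A_k=(\ldots,A_{k-1},A_k)$ includes treatments before baseline. Let $V$ be an unobserved baseline variable with distribution $p(dv)$, and write $p_v$ for probabilities given $V=v$.

Let $Y_k^a$ be the outcome at $k$ if treatment at $k$ is set to $a$ and earlier treatments are left alone. Define
\begin{align*}
\lambda_{vk}(\bar a_k)&=p_v(Y_k^{a_k}=1\mid Y_{k-1}=0,\bar A_{k-1}=\bar a_{k-1}),\\
f_{vk}(\bar a_k)&=\lambda_{vk}(\bar a_k)\prod_{j=1}^{k-1}\{1-\lambda_{vj}(\bar a_j)\}.
\end{align*}
These quantities are marginal over any post-baseline common causes of outcomes at different times, which SHR denote by $\bar U$.

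The outcome censors treatment, so we need a law for the uncensored treatment process. Let $P_v$, with expectation $E_v$, be the law obtained by drawing the pre-baseline history given $V=v$ and then drawing each $A_k$ from $p_v(a_k\mid Y_{k-1}=0,\bar a_{k-1})$.

\subsection{The Recurrence Design}

The investigator samples $n$ cases independently from those whose outcome time lies in a set $\cK\subseteq\{1,\ldots,T\}$. We write $Q$ for the distribution of a sampled case and put $\kappa=P(K\in\cK)$. The investigator also chooses a spacing $c$, such as 24 hours. The \emph{basic design} is as follows.
\begin{itemize}
\item For a case with outcome time $k$, examine the control times $k-c,k-2c,\ldots$ in turn. Stop at the first one with the same treatment as time $k$.
\item Let $w$ be the number of control times examined.
\item With $A_{K_i}$ and $w_i$ the treatment at the outcome and the weight of case $i$, compute
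\begin{equation}\label{est}
\hat\rho=\frac{\sum_{i=1}^n w_iA_{K_i}}{\sum_{i=1}^n w_i(1-A_{K_i})}.
\end{equation}
\end{itemize}
In the MI study, a patient who was exercising at the MI and last exercised at that hour nine days earlier adds 9 to the numerator. A patient who was at rest both at the MI and 24 hours earlier adds 1 to the denominator.

The general design has three more settings: a memory $d\ge0$, a number of recurrences $r\ge1$, and a cap $m\in\{1,2,\ldots,\infty\}$ on the number of control times. Let $H_k=(A_{k-d},\ldots,A_{k-1})$, which is empty if $d=0$, and call $X_k=(H_k,A_k)$ the \emph{pattern} at $k$. For a case at time $k$, let $J_r$ be the $r$th smallest $j\ge1$ with $X_{k-jc}=X_k$, or $\infty$ if there is none. We use (\ref{est}) with
\begin{equation}\label{weight}
w=\frac1r\,\#\{j:\ 0\le j\le m,\ j<J_r,\ H_{k-jc}=H_k\}.
\end{equation}
The basic design has $d=0$, $r=1$ and $m=\infty$, so that $w=J_1$.

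\section{The Trial Estimand}

Following SHR, consider a trial that enrolls all subjects still at risk at time $k$ and randomizes their treatment at that time only. Its relative risk is $\rho_k=\theta_{1k}/\theta_{0k}$, where $\theta_{ak}=P(Y_{k-1}=0,Y_k^a=1)$. Pooling these trials over the case times gives
\begin{equation}\label{rho}
\rho=\theta_1/\theta_0,\qquad \theta_a=\sum_{k\in\cK}\theta_{ak}.
\end{equation}
We suppose that $\theta_0$, $\theta_1$ and $\kappa$ are positive. When $\rho_k$ is constant, as SHR assume, $\rho$ is its common value. We allow the effect to vary with $k$, $V$ and $\bar U$, in both size and direction.

\section{Derivation of the Limit of the Recurrence Estimator}

\subsection{Assumptions}

We retain the two standard causal assumptions. For all $k$ and $a$,
\begin{gather}
\textbf{Consistency: } Y_k^{A_k}=Y_k,\label{cons}\\
\textbf{Sequential Exchangeability: } A_k\perp\!\!\!\perp Y_k^a\mid Y_{k-1}=0,\bar A_{k-1},V.\label{exch}
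\end{gather}
Thus baseline confounding is unrestricted and post-baseline confounding is excluded.

The next assumption takes the place of both transient effects and a rare outcome. For some $\epsilon\in[0,1)$ and some functions $g_{vk}\ge0$ of the pattern $x_k=(a_{k-d},\ldots,a_k)$,
\begin{equation}\label{memory}
\textbf{Short Memory: } (1-\epsilon)g_{vk}(x_k)\le f_{vk}(\bar a_k)\le g_{vk}(x_k)\quad\text{for all }v,\ k\in\cK,\ \bar a_k.
\end{equation}
In the model of SHR, $f_{vk}$ is an average over $\bar U$ of the current hazard multiplied by the probability of surviving to $k$. If cumulative risk is at most $\epsilon$ at all levels of $(V,\bar U,\bar A)$, the second factor lies in $[1-\epsilon,1]$. Their transient hazards and rare outcome assumptions therefore give (\ref{memory}) with $d=0$. A positive $d$ permits effects delayed by up to $d$ steps. It also permits rare episodes of high risk lasting up to $d+1$ steps, such as a newly formed clot. If hazards do not depend on pre-baseline treatment, (\ref{memory}) always holds with $d=T-1$ and $\epsilon=0$.

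Our version of the assumption of no time trends in treatment is
\begin{equation}\label{stat}
\textbf{Stationarity: } \text{each $P_v$ extends to a two-sided law invariant under shifts by $c$.}
\end{equation}
In the MI study, with $c=24$ hours, every subject may have a different daily cycle, exercise frequency and pattern of streaks and rest days. We assume nothing about how the hazard changes with $k$. Assumption (\ref{stat}) is stronger than the pairwise condition of Vines and Farrington (2001) and the trend conditions of SHR. Some strengthening is needed, because pairwise exchangeability within levels of $V$ does not identify $\rho$ even from complete treatment histories (Remark 2 in Appendix 2). For the basic design, it is enough that the mean time since each treatment state was last occupied has no trend (Remark 1 in Appendix 1).

Finally, the data must contain the treatments that the trial would assign:
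\begin{equation}\label{pos}
\begin{split}
\textbf{Positivity: }&\text{if $g_{vk}(h,a)>0$, then $P_v$-almost surely on $\{H_k=h\}$}\\
&\text{we have $X_{k+jc}=(h,a)$ for some $j\ge0$.}
\end{split}
\end{equation}
With $d=0$, it suffices that each subject is sometimes treated and sometimes untreated at the relevant hour. No lower bound on treatment probabilities is required, and periodic schedules are allowed.

\subsection{The limit of the recurrence estimator}

To measure the effect of the cap, let $S_k(x)=\#\{0\le j\le m:X_{k+jc}=x\}$ and put
\[
\delta_a=\frac{\sum_{k\in\cK}\int E_v\big[g_{vk}(H_k,a)\{1-S_k(H_k,a)/r\}_+\big]\,p(dv)}{\sum_{k\in\cK}\int E_v[g_{vk}(H_k,a)]\,p(dv)},\qquad \delta=\max(\delta_0,\delta_1).
\]
For $d=0$ and $r=1$, $\delta_a$ is the risk-weighted probability that treatment $a$ is absent from $m+1$ successive times spaced $c$ apart.

\begin{theorem}\label{thm1}
Assume (\ref{cons})--(\ref{stat}).\\
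(i) If $\delta<1$, then $\hat\rho\to\rho\tau$ almost surely as $n\to\infty$, where
\[
(1-\epsilon)^2(1-\delta)\le\tau\le\frac{1}{(1-\epsilon)^2(1-\delta)}.
\]
(ii) Under Positivity (\ref{pos}), $\delta\to0$ as $m\to\infty$, and $\delta=0$ when $m=\infty$. If also $\epsilon=0$, then for $m=\infty$ and every $r$,
\begin{equation}\label{exact}
E_Q[w\I\{A_K=a\}]=\theta_a/\kappa\quad(a=0,1),\qquad\text{and hence }\hat\rho\to\rho.
\end{equation}
(iii) Under (\ref{pos}) with $d=0$ and $\epsilon=0$, the basic design uses $(\theta_0+\theta_1)/\kappa$ control times per case on average. This number is 2 if $g_{vk}(1)=g_{vk}(0)$ for all $v,k$, and is at most $1+\rho$ if $g_{vk}(1)\ge g_{vk}(0)$ for all $v,k$.
\end{theorem}

The proof is in Appendix 1. We illustrate the theorem with two examples that SHR used to exhibit bias. In both, we let the treatment process extend before baseline.

Their heterogeneity example has two groups of equal size with treatments independent over time. The untreated hazards are .001 and .0005, the treated hazards are .002 and .005, and the treatment probabilities are .8 and .5. In the rare outcome approximation, $\rho=4.67$ and the Mantel-Haenszel limit is 5.51. The basic design has limit 4.67 and uses 1.87 control times per case on average.

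Their first common cause simulation runs for 24 steps with fair coin treatments, independent $U_t\sim Bernoulli(.001)$, and hazard $2^{A_t}\min(1/2,\,.45U_{t-1}+.45U_t)$. Here $\rho=2$ and the Mantel-Haenszel limit is about 2.8. Let $g_k$ be the value of $f_k$ when $U_0,\ldots,U_{k-2}$ are set to zero. It depends only on $(a_{k-1},a_k)$. Setting these variables to zero can only increase survival and leaves the hazard at $k$ unchanged, so $.999^{23}g_k\le f_k\le g_k$. The uncapped design with $d=1$ therefore has a limit between 1.91 and 2.10.

\section{Analysis of the costs of the design}

We now ask whether the open-ended lookback is necessary and how much precision it costs. Throughout this section we take $c=1$ and $\epsilon=0$, and we relabel the case time as 0. Let $\cM_d$ be the class of populations that satisfy (\ref{cons})--(\ref{pos}) with memory $d$ and $\epsilon=0$. For $d=0$ this is the usual rare outcome idealization. It is exact when effects are transient and the outcome can occur at only one time.

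\subsection{How far back one must look}

A \emph{lookback rule} assigns to each history $\omega=(\ldots,\omega_{-1},\omega_0)$ a length $L(\omega)\in\{d,d+1,\ldots,\infty\}$, in such a way that whether $L(\omega)\le\ell$ depends only on $\omega_{-\ell},\ldots,\omega_0$. The \emph{record} of the case is $(\omega_{-L},\ldots,\omega_0)$. Any nonrandomized scheme for choosing earlier control times, adaptive or not, reveals at most the record that extends to its most distant control time. A rule \emph{identifies} $\rho$ if any two populations in $\cM_d$ with the same distribution of records among cases have the same $\rho$.

Let $\Omega$ be the set of histories with $J_1<\infty$, and let $w^*$ be the weight (\ref{weight}) with $r=1$ and $m=\infty$.

\begin{theorem}\label{thm2}
(i) A lookback rule identifies $\rho$ if and only if $w^*$ is a function of the record on $\Omega$. For $d=0$, this holds if and only if $L\ge J_1$ on $\Omega$. For every $d$, no bounded rule identifies $\rho$.\\
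(ii) Suppose that the rule never goes beyond the first recurrence, so that $L\le J_1+d$ on $\Omega$. Let $\varphi$ be a positive function of the record. If (\ref{est}) with weights $\varphi$ is consistent for $\rho$ throughout $\cM_d$, then $\varphi$ is a constant multiple of $w^*$ on $\Omega$.
\end{theorem}

The proof is in Appendix 2. Part (i) concerns all possible analyses of the records. It shows that the basic design is the shortest identifying design, history by history.

For intuition, suppose that half the population exercises once every 7 days and half once every 14 days, and that the window is shorter than a week. Let the untreated risk be $s$ in both groups, and let the treated risks be $s(1-7t)$ and $s(1+14t)$. All treated cases have the same record, and their total number does not depend on $t$. Yet $\rho=1+3.5t$. Such data cannot distinguish the null from a small harmful or protective population effect.

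\subsection{A fixed lookback window}

Recall and databases are both finite. Let $d=0$, and suppose that $(A_{-m},\ldots,A_0)$ is recorded for a fixed $m\ge1$. Define the observable quantities
\begin{gather*}
b_a=E_Q[\I\{A_0=a\}\min(J_1,m+1)],\\
y_a=Q(A_0=a,\ J_1>m),\qquad u_a=Q(A_{-m}=\cdots=A_0=a).
\end{gather*}
For bounds on $\rho$ we use a sensitivity parameter $\eta\in(0,1/2]$:
\begin{equation}\label{overlap}
\textbf{Overlap: }\eta\le P_v(A_t=1\mid\bar A_{t-1})\le1-\eta\quad\text{for all }v,t.
\end{equation}

\begin{theorem}\label{thm3}
Assume (\ref{cons})--(\ref{stat}) with $d=0$ and $\epsilon=0$.\\
(i) If $b_0>u_0$, then $(b_1-u_1)/(b_0-u_0)$ is the relative risk (\ref{rho}) for trials that enroll only those subjects whose treatment was not constant over the preceding $m+1$ times.\\
(ii) Assume also (\ref{overlap}), and let $\Gamma=(1-\eta)/\eta$. The values of $\rho$ compatible with the distribution of the records are exactly those in
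\begin{equation}\label{bounds}
\left[\frac{b_1+y_1/\Gamma}{b_0+\Gamma y_0},\ \frac{b_1+\Gamma y_1}{b_0+y_0/\Gamma}\right].
\end{equation}
The ratio of the upper to the lower endpoint is at most $\{1-(1-\eta)^{m+1}\}^{-2}$.
\end{theorem}

The proof is in Appendix 3. Part (i) is a case-only counterpart of the result of Chernozhukov et al.\ (2013) for subjects whose treatment changes. The corresponding estimator caps the weight at $m+1$ and discards cases with constant windows. It does not need Positivity, and its limit is 1 under the null. For $m=1$ it is the Mantel-Haenszel estimator. In the heterogeneity example its limits for $m=1,5,10,20$ are 5.51, 5.17, 4.83 and 4.68, whereas the Mantel-Haenszel limit is 5.51 for every $m$.

The interval (\ref{bounds}) depends only on the distribution of $A_0$ and $\min(J_1,m+1)$. Control times beyond the first recurrence therefore do not narrow it. As $\eta\to0$ it expands to $(0,\infty)$, so a fixed window needs some substantive restriction before it can bound the population effect.

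\subsection{Precision}

We return to $m=\infty$, with any $d$ and $r$. The record of a case is now $(A_{-J_r-d},\ldots,A_0)$. A Markov chain of order 0 means an independent sequence.

\begin{theorem}\label{thm4}
Consider a population in $\cM_d$ with $E_Q[w^2]<\infty$.\\
(i) $\sqrt n(\log\hat\rho-\log\rho)$ converges in distribution to $N(0,\sigma_r^2)$, where
\[
\sigma_r^2=\sum_{a=0}^1\frac{E_Q[w^2\I\{A_0=a\}]}{(E_Q[w\I\{A_0=a\}])^2}.
\]
(ii) If treatment is Markov of order at most $d+1$ given $V$, then no estimator of $\log\rho$ that is based on these records and is regular in $\cM_d$ has asymptotic variance below $\sigma_r^2$.\\
(iii) If treatment is Markov of order at most $d$ given $V$, then
\[
\sigma_*^2\le\sigma_r^2\le(1+1/r)\,\sigma_*^2,
\]
where $\sigma_*^2$ is the asymptotic variance obtained by replacing $w$ with the true inverse probability $1/P_V(A_0\mid H_0)$.
\end{theorem}

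The proof is in Appendix 4. The variance in (i) can be estimated by sample moments. The benchmark in (iii) is what an investigator could compute if $V$ were measured and the treatment probabilities were known. With independent treatments, the basic design has at most twice its variance. In the heterogeneity example, $\sigma_1^2=22.9$, compared with 18.9 for the log Mantel-Haenszel estimator with one control time. Removing the bias there increases the standard error by about 10\%.

\section{Discussion}

We have shown that a case-crossover study can estimate the trial relative risk without any homogeneity of effects. The information it needs from each case is the time since the same treatment state last occurred, and every identifying lookback rule must reveal that time. Equation (\ref{exact}) identifies $\theta_0/\kappa$ and $\theta_1/\kappa$ separately, so the same data also give the excess fraction $1-\theta_0/\kappa$ due to current treatment. Because (\ref{exact}) holds for every $r$, comparing its left side for $r=1$ and $r=2$ gives a check on the assumptions that effect heterogeneity alone cannot upset.

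The design has costs. The average lookback can be short while individual lookbacks are long. In the MI study, a sedentary patient whose MI follows exertion receives a large weight, and that weight depends on recall and on stable habits over a long period. Theorem \ref{thm2} shows that this lookback cannot be avoided without further assumptions, and Theorem \ref{thm4} shows that, with independent treatments, knowing the treatment probabilities would remove at most half of the variance. Memory is also expensive: with fair coin treatments, a pattern takes $2^{d+1}$ steps on average to recur. Finally, post-baseline confounding and trends in treatment remain sources of bias.

When long treatment histories are available, as with dispensing records or wearable devices, we suggest reporting (\ref{est}). When the window is short, or some subjects may never be treated, we suggest reporting the ratio in Theorem \ref{thm3}(i), with the bounds (\ref{bounds}) if Overlap is plausible. Capping the weights without discarding constant windows is not advisable for testing, since the limit can then differ from 1 under the null. We have not treated continuous treatments, or treatments shared by all subjects as in air pollution studies.

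\section*{Appendix 1: Proof of Theorem 1}

We use the following truncated form of Kac's formula.

\begin{lemma}\label{kac}
Let $(Z_j)_{j\in\mathbb Z}$ be a stationary sequence with finitely many states, let $x$ be a state, and let $C$ be a set of states. Let $J_r$ be the $r$th smallest $j\ge1$ with $Z_{-j}=x$, and let $S=\#\{0\le j\le m:Z_j=x\}$, where $m\le\infty$. Then
\[
E\big[\I\{Z_0=x\}\,\#\{0\le j\le m:\ j<J_r,\ Z_{-j}\in C\}\big]=E\big[\I\{Z_0\in C\}\min(S,r)\big].
\]
\end{lemma}

\begin{proof}
The event $j<J_r$ says that $x$ occurs fewer than $r$ times among $Z_{-j},\ldots,Z_{-1}$. Write the left side as a sum over $j$, and shift the $j$th term forward by $j$. This gives
\[
\sum_{j=0}^mP\big(Z_0\in C,\ Z_j=x,\ \text{$x$ occurs fewer than $r$ times among }Z_0,\ldots,Z_{j-1}\big).
\]
The last two conditions say that $j$ is one of the first $r$ visits to $x$ from time 0 onward. Exactly $\min(S,r)$ indices $j\le m$ have this property.
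\end{proof}

(i) By (\ref{cons}) and (\ref{exch}), $\lambda_{vk}(\bar a_k)$ is the observed hazard given $V=v$ and $\bar A_k=\bar a_k$. The chain rule then gives
\begin{align}
p_v(K=k,\ \bar A_k\in d\bar a_k)&=f_{vk}(\bar a_k)\,P_v(d\bar a_k),\label{caselaw}\\
p_v(Y_{k-1}=0,\ Y_k^a=1)&=E_v[f_{vk}(\bar A_{k-1},a)].\label{triallaw}
\end{align}
Let $\gamma_a$ be the denominator of $\delta_a$. By (\ref{triallaw}) and (\ref{memory}),
\begin{equation}\label{thetabd}
(1-\epsilon)\gamma_a\le\theta_a\le\gamma_a,
\end{equation}
so $0<\gamma_a<\infty$. Let $w_k$ be the weight (\ref{weight}) computed at time $k$. By (\ref{caselaw}),
\[
M_a\equiv\kappa E_Q[w\I\{A_K=a\}]=\sum_{k\in\cK}\int E_v[f_{vk}(\bar A_k)\,w_k\,\I\{A_k=a\}]\,p(dv).
\]
By (\ref{stat}), Lemma \ref{kac} applies to $Z_j=X_{k+jc}$. With $x=(h,a)$ and $C=\{(h,0),(h,1)\}$ it yields
\[
E_v[w_k\I\{X_k=(h,a)\}]=E_v\big[\I\{H_k=h\}\min\{S_k(h,a)/r,\,1\}\big].
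\]
Multiply by $g_{vk}(h,a)$, sum over $h$ and $k$, and integrate over $v$. The right side becomes $\gamma_a(1-\delta_a)$, and the left side becomes $M_a$ with $g$ in place of $f$. By (\ref{memory}),
\begin{equation}\label{Mbd}
(1-\epsilon)\gamma_a(1-\delta_a)\le M_a\le\gamma_a(1-\delta_a).
\end{equation}
Together, (\ref{thetabd}) and (\ref{Mbd}) give $(1-\epsilon)(1-\delta)\le M_a/\theta_a\le(1-\epsilon)^{-1}$. By the strong law of large numbers $\hat\rho\to M_1/M_0$, which proves (i).

(ii) By the Poincar\'e recurrence theorem, a stationary sequence that visits a state almost surely visits it infinitely often, in both directions of time. Under (\ref{pos}), it follows that $S_k(H_k,a)\uparrow\infty$ as $m\uparrow\infty$, almost surely on $\{g_{vk}(H_k,a)>0\}$. Dominated convergence gives the claims about $\delta$. When $\epsilon=\delta=0$, (\ref{thetabd}) and (\ref{Mbd}) give $M_a=\theta_a$, which is (\ref{exact}).

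(iii) In the basic design, the number of control times is $w$. Adding (\ref{exact}) over $a$ gives its mean. Also $\kappa=\sum_k\int E_v[g_{vk}(A_k)]\,p(dv)$ and $\theta_a=\sum_k\int g_{vk}(a)\,p(dv)$. Hence $\kappa=\theta_0=\theta_1$ in the first case and $\kappa\ge\theta_0$ in the second. \qed

\medskip
\noindent\textbf{Remark 1.} In the basic design, let $D_k^a=\min\{j\ge0:A_{k-jc}=a\}$. When $D^a_{k-c}$ is finite, checking the two values of $A_k$ shows that $w_k\I\{A_k=a\}=1+D^a_{k-c}-D^a_k$. Thus $E_v[w_k\I\{A_k=a\}]=1$ whenever $E_vD^a_k=E_vD^a_{k-c}<\infty$. If this holds for all $v$, $a$ and $k\in\cK$, the bound in (i) holds with $\delta=0$, without (\ref{stat}) or (\ref{pos}).

\section*{Appendix 2: Proof of Theorem 2}

We first build populations from periodic treatment schedules. The construction is stated for general $r$ because Appendix 4 also uses it.

\begin{lemma}\label{periodic}
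Let $\omega$ be a history with $J=J_r<\infty$, final pattern $x=(h,a)$, and uncapped weight $w$. Let $z(\omega)$ be the two-sided sequence of period $J$ that agrees with $\omega$ at times $-J+1,\ldots,0$. Then $z(\omega)$ agrees with $\omega$ at times $-J-d,\ldots,0$. The law $P^\omega$ of a uniformly random shift of $z(\omega)$ is stationary, and
\[
P^\omega(X_0=x)=r/J,\qquad P^\omega(H_0=h)=rw/J.
\]
\end{lemma}

\begin{proof}
Write $z=z(\omega)$. Since the pattern of $\omega$ at $-J$ is $x$, we have $\omega_{-J-i}=\omega_{-i}$ for $0\le i\le d$. Induction on $i$ gives $z_{-J-i}=z_{-i}=\omega_{-i}=\omega_{-J-i}$. Hence $z$ and $\omega$ have the same patterns at times $-J,\ldots,0$. Among the $J$ times $-J+1,\ldots,0$, the pattern is $x$ exactly $r$ times, and it begins with $h$ exactly $rw$ times by (\ref{weight}).
\end{proof}

Fix one time $k\in\cK$. A subject of \emph{type $\omega$} has treatment law $P^\omega$, hazard $\frac12\I\{X_k=x\}$ at time $k$, and hazard zero at other times. Outcomes are generated from a uniform variable independent of treatment. With $V$ the type, (\ref{cons})--(\ref{pos}) hold with $\epsilon=0$. By Lemma \ref{periodic}, such a subject becomes a case with probability $r/(2J)$, and has counterfactual risk $rw/(2J)$ under treatment $a$ and zero under $1-a$.

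Now take $r=1$. Given $\omega^1,\omega^0\in\Omega$ with final treatments 1 and 0, mix their types in proportions $J_1(\omega^1):J_1(\omega^0)$. The resulting population is in $\cM_d$. Half of its cases have history $z(\omega^1)$, half have history $z(\omega^0)$, and
\begin{equation}\label{pair}
\rho=w^*(\omega^1)/w^*(\omega^0).
\end{equation}
Moreover, if $L(\omega)\le J_1(\omega)+d$, then $z(\omega)$ and $\omega$ have the same record, by Lemma \ref{periodic} and the definition of a lookback rule.

(i) Case histories lie in $\Omega$ almost surely, by (\ref{caselaw}) and Poincar\'e recurrence. If $w^*$ is a function of the record on $\Omega$, then (\ref{exact}) identifies $\rho$.

Conversely, suppose that $\omega,\omega'\in\Omega$ have the same record but $w^*(\omega)\ne w^*(\omega')$. Then $L(\omega)<J_1(\omega)+d$. Otherwise the common record would contain the first recurrence and every later treatment, and the weights would agree. Likewise $L(\omega')<J_1(\omega')+d$. Hence $z(\omega)$ and $z(\omega')$ have the same record. Pair each of $\omega$ and $\omega'$ with one fixed history in $\Omega$ that has the opposite final treatment. The two populations have the same distribution of records, and by (\ref{pair}) they have different values of $\rho$.

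For $d=0$ we have $w^*=J_1$. A record with $L\ge J_1$ reveals $J_1$, whereas a record with $L<J_1$ is compatible with every value of $J_1$ above $L$. For general $d$, consider the history that has treatment 1 at times 0 and $-j-1$ and treatment 0 elsewhere, with $j\ge d$. Its weight is $j-d+1$. Under a bounded rule, its record is the same for all large $j$.

(ii) In the population built from $\omega^1$ and $\omega^0$, the estimator converges to $\varphi(\omega^1)/\varphi(\omega^0)$. Comparing with (\ref{pair}) gives $\varphi(\omega^1)/w^*(\omega^1)=\varphi(\omega^0)/w^*(\omega^0)$. Since $\omega^1$ and $\omega^0$ vary freely, $\varphi/w^*$ is constant on $\Omega$. \qed

\medskip
\noindent\textbf{Remark 2.} Pairwise exchangeability cannot replace (\ref{stat}). Let the outcome be possible only at the last follow-up time, labeled 0, and take two types in equal shares. In the first, all treatments are independent fair coins. In the second, $A_0\sim Bernoulli(1/3)$, and given $A_0$ the earlier treatments are independent, with probability $1/2$ if $A_0=1$ and $1/4$ if $A_0=0$. Each type has a constant marginal treatment probability, so every pair of its treatments is exchangeable. Let the untreated risks be $s$ and the treated risks be $s(1-2t)$ and $s(1+3t)$, for small $s>0$ and small $|t|$. Treated cases have total probability $5s/12$ and fair coin pasts, whatever the value of $t$. The distribution of complete case histories is thus free of $t$, but $\rho=1+t/2$.

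\section*{Appendix 3: Proof of Theorem 3}

Define the stationary finite measures
\[
\mu_a=\kappa^{-1}\sum_{k\in\cK}\int g_{vk}(a)\,P_v\;p(dv),\qquad a=0,1.
\]
By (\ref{triallaw}), $\mu_a$ has total mass $\theta_a/\kappa$. By (\ref{caselaw}), $Q$ agrees with $\mu_a$ on histories with $A_0=a$. Let $\nu_a$ be the image of $\mu_a$ on the words $(A_{-m},\ldots,A_0)$. Lemma \ref{kac}, with $r=1$ and $C=\{0,1\}$, gives
\begin{equation}\label{ba}
b_a=\nu_a(\text{words that contain }a).
\end{equation}

(i) By (\ref{ba}), $b_a-u_a$ is the $\nu_a$-mass of the nonconstant words. As in (\ref{triallaw}), the quantity that replaces $\theta_a$ in the restricted trials is
\[
\sum_{k\in\cK}\int g_{vk}(a)\,P_v(A_{k-m-1},\ldots,A_{k-1}\text{ are not all equal})\,p(dv).
\]
By stationarity this equals $\kappa(b_a-u_a)$.

(ii) Under (\ref{overlap}), every word has positive mass, and for every word $q$ of length $m$,
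\begin{equation}\label{odds}
1/\Gamma\le\nu_a(q1)/\nu_a(q0)\le\Gamma.
\end{equation}
The only word missing from (\ref{ba}) is the constant word with all entries $1-a$. Changing its last entry to $a$ gives a word of mass $y_a$. By (\ref{odds}), therefore, $\theta_a/\kappa=b_a+o_ay_a$ for some $o_a\in[1/\Gamma,\Gamma]$. This shows that $\rho$ lies in (\ref{bounds}).

For sharpness, choose any $o_0,o_1\in[1/\Gamma,\Gamma]$. Obtain $\nu'_a$ from $\nu_a$ by resetting the mass of the missing constant word to $o_ay_a$. Its total mass is $N_a=b_a+o_ay_a$. By stationarity, the marginals of $\nu_a$ on the first $m$ and the last $m$ entries agree. Altering the mass of a constant word changes both marginals in the same way, so those of $\nu'_a$ also agree. It follows that $\nu'_a/N_a$ is the law of $m+1$ consecutive terms of a stationary Markov chain of order $m$, with treatment probability $\nu'_a(q1)/\{\nu'_a(q0)+\nu'_a(q1)\}$ after the word $q$. Since $\nu'_a$ satisfies (\ref{odds}), this chain satisfies (\ref{overlap}).

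Take two types in equal shares. Type $a$ follows the chain built from $\nu'_a$. Its hazard is $sN_a\I\{A_k=a\}$ at one time $k\in\cK$ and zero at other times, for a small $s>0$. A word ending in $a$ is then the record of a case with probability $(s/2)\nu'_a(\text{word})=(s/2)Q(\text{word})$. The records among cases thus have the given distribution, and $\rho=N_1/N_0$. As $o_0$ and $o_1$ vary, this ratio covers (\ref{bounds}).

Finally, take $o_a=\Gamma$. By (\ref{overlap}), the chain gives the missing constant word probability at most $(1-\eta)^{m+1}$. Hence $b_a/(b_a+\Gamma y_a)\ge1-(1-\eta)^{m+1}$. The ratio of the endpoints is $\prod_a(b_a+\Gamma y_a)/(b_a+y_a/\Gamma)$, which gives the last claim. \qed

\section*{Appendix 4: Proof of Theorem 4}

(i) By (\ref{exact}), the central limit theorem and the delta method, $\log\hat\rho$ is asymptotically linear with influence function
\[
\psi=\frac{wA_0}{E_Q[wA_0]}-\frac{w(1-A_0)}{E_Q[w(1-A_0)]}.
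\]
It has mean zero. Its two terms have disjoint supports, so $E_Q[\psi^2]=\sigma_r^2$.

(ii) Put $J_0=0$ and define the blocks $B_i=(A_t:-J_i<t\le-J_{i-1})$. The record is equivalent to $R=(X_0,B_1,\ldots,B_r)$, which takes countably many values. By (\ref{caselaw}) with $\epsilon=0$, the history of a case has law $P_v(\cdot\mid X_0=x)$ given $V=v$ and $X_0=x$.

Under the Markov assumption, $(X_t)$ is a first order Markov chain. By the strong Markov property, the blocks between its successive visits to $x$ after a visit at time 0 are independent and identically distributed. The event that $X_0=x$ and the backward blocks take given values is a shift of the event that $X_0=x$ and the forward blocks take those values in reverse order. So $B_1,\ldots,B_r$ are also independent and identically distributed given $(V,X_0)$. In particular, the law of $R$ under $Q$ is invariant under cyclic permutations of the blocks.

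Let $\xi$ be a bounded function of $(A_0,w)$ with mean zero, and let $Q_t=(1+t\xi)Q$ for small $|t|$. Permuting the blocks leaves $(A_0,w)$ unchanged, so $Q_t$ has the same invariance. We claim that $Q_t$ is the record distribution of a population in $\cM_d$.

For each value of $R$, take the periodic type of Appendix 2, which depends only on $R$, and give it a share proportional to $Q_t(R)J_r(R)$. These shares are summable. Indeed, Lemma \ref{kac} with $C$ the whole state space gives $E_v[J_r\I\{X_0=x\}]\le r$, so $E_Q[J_r]<\infty$ by (\ref{caselaw}) and $f_{vk}\le1$. A subject of type $R$ becomes a case with probability $r/\{2J_r(R)\}$, so a fraction $Q_t(R)$ of the cases are of type $R$. The outcome of such a case is equally likely to fall at each of the $r$ occurrences of its pattern in a period. Its record is therefore a uniformly random cyclic permutation of $R$. By invariance, the records have distribution $Q_t$, as claimed.

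This submodel has score $\xi$. By (\ref{exact}), the derivative of $\log\rho$ along it at $t=0$ is $E_Q[\psi\xi]$. The convolution theorem (van der Vaart, 1998, Chapters 8 and 25) states that the asymptotic variance of a regular estimator is at least the Cram\'er-Rao bound of the submodel, here $(E_Q[\psi\xi])^2/E_Q[\xi^2]$. Centered truncations of $\psi$ are admissible choices of $\xi$ and converge to $\psi$ in $L^2(Q)$. The bound therefore approaches $\sigma_r^2$.

(iii) Condition on $V=v$ and $X_0=(h,a)$, and let $e=P_v(A_0=a\mid H_0=h)$. At each time $t$ in a forward block with $H_t=h$, treatment equals $a$ with probability $e$ independently of the past. The block ends at the first such success, and it is almost surely finite. The number of these times in a block is therefore geometric, with mean $1/e$ and variance $(1-e)/e^2$. By the argument in (ii), $w$ is the average of $r$ independent such counts. Hence
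\[
E_Q[w\mid V,X_0]=\frac1e,\qquad E_Q[w^2\mid V,X_0]=\frac1{e^2}\Big(1+\frac{1-e}{r}\Big).
\]
The formula in (i), with $1/e$ in place of $w$, gives $\sigma_*^2$. The denominators are the same for the two weights, and each numerator for $w$ is between 1 and $1+1/r$ times the numerator for $1/e$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\item Englert, J., Ebelt, S. and Chang, H. (2023). Estimating heterogeneous exposure effects in the case-crossover design using BART. arXiv:2311.12016.
\item Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.
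\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bulletin of the American Mathematical Society} 53, 1002--1010.
\item Kubota, K., Kelly, T.-L., Sato, T., Pratt, N., Roughead, E. and Yamaguchi, T. (2021). A novel weighting method to remove bias from within-subject exposure dependency in case-crossover studies. \emph{BMC Medical Research Methodology} 21, 214.
\item Maclure, M. (1991). The case-crossover design: a method for studying transient effects on the risk of acute events. \emph{American Journal of Epidemiology} 133, 144--153.
\item Mittleman, M. A., Maclure, M., Tofler, G. H., Sherwood, J. B., Goldberg, R. J. and Muller, J. E. (1993). Triggering of acute myocardial infarction by heavy physical exertion. \emph{New England Journal of Medicine} 329, 1677--1683.
\item Neu, G. and Bart\'ok, G. (2013). An efficient algorithm for learning with semi-bandit feedback. In \emph{Algorithmic Learning Theory}. Springer.
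\item Shahn, Z., Hern\'an, M. A. and Robins, J. M. (2023). A formal causal interpretation of the case-crossover design. \emph{Biometrics} 79, 1330--1343. arXiv:2005.00221.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vines, S. K. and Farrington, C. P. (2001). Within-subject exposure dependency in case-crossover studies. \emph{Statistics in Medicine} 20, 3039--3049.
\end{list}

\end{document}
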